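# Minimax Quantum State Tomography with Miscalibrated Observables and Its Optimal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a state on $\mathbb C^q$ can be estimated when every observable, normalized to have spectrum in $[0,1]$, is realized with an unknown systematic error of operator norm at most $\delta$. For states of rank at most $s$ and $N\le\exp(q^{1/3}/2)$ single-copy shots, we find the minimax squared Frobenius risk over all non-adaptive designs and all estimators, up to absolute constants. It is
$$
\frac{qs}{N}+\Big(\frac{\delta q^2s}{N}\Big)^{2/3}+\delta^2q^{2/3}
$$
whenever this quantity is at most $1/s$, and we also give the rate in the remaining range. For such $N$, tomography breaks down at $\delta\asymp q^{-1/3}$, and adaptivity does not move this threshold. The rate is attained by observables with one degenerate eigenvalue and a tuned number of simple ones, whereas least squares with mutually unbiased bases breaks down by $\delta\asymp q^{-1}$. For pure states we obtain two further sharp rates. If the spectrum must be simple and equally spaced and $N\le q/\delta^2$, the non-adaptive rate is $\min\{1,\,q/N+\delta\sqrt{q^3/N}\}$, attained by Gaussian kernel regression. If observables may be chosen adaptively and $N\le\exp(q^{1/3}/2)$, the rate is $\min\{1,(1+\delta q)(q/N+\delta^2)\}$.

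*MSC:* Primary 81P50, 62C20; secondary 62K05, 47A55.

*Keywords:* Quantum state tomography, calibration error, optimal experimental design, kernel regression, minimax rate.

## 1 Introduction

Statistical guarantees for Quantum State Tomography (QST) usually presuppose a known apparatus. On platforms that read out a physical quantity, such as an energy or a component of angular momentum, the experimenter engineers an observable, and can do so only to a finite relative precision. A bounded observable on a $q$-dimensional space has typical eigenvalue gaps of order at most $1/q$. As the system grows, a small error in the observable can therefore change its eigenvectors completely, and most estimators are built from those eigenvectors.

Mayer and Yun [20] recently developed a design theory for QST in which the spectrum of each observable is part of the model. They show that eigenvalue multiplicities damp the signal by a factor $\eta=(\bar q-1)/(q-1)$, where $\bar q$ is the average number of distinct eigenvalues. This favours non-degenerate unitary designs such as Mutually Unbiased Bases (MUBs). They also propose a kernel regression estimator, QUARK, for hardware whose errors are local along the spectrum. Their risk analysis of QUARK assumes an exact apparatus, and in their simulations it has a larger mean-squared error than the least-squares estimator (LSE). Two questions remain. Is there a statistical reason to use a kernel? And once the apparatus has finite precision, which observables should be measured?

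This paper answers both questions in one model: when the statistician requests an observable $O$ with spectrum in $[0,1]$, the apparatus measures an unknown $\tilde O$ with $\|\tilde O-O\|_\infty\le\delta$. We make three contributions.

1. **Minimax Design Theory.** For every rank and every $N\le\exp(q^{1/3}/2)$, we determine the minimax rate over all non-adaptive designs, with no logarithmic gap (Theorem 3.1). Between the parametric regime and an error floor $\delta^2q^{2/3}$, the risk decays as $N^{-2/3}$. The optimal designs we construct have a damping factor that decreases with the sample size, down to $q^{-2/3}$.

2. **Kernel Regression.** For simple, equally spaced spectra, we bound the risk of QUARK at every rank (Theorem 4.2). For pure states and $N\le q/\delta^2$, it is minimax optimal among all non-adaptive designs with this spectrum and all estimators (Theorem 4.3). The risk of the LSE can be larger by a factor of order $q$.

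3. **Adaptivity.** For pure states and $N\le\exp(q^{1/3}/2)$, we determine the minimax rate over all adaptive protocols (Theorem 5.1). Adaptivity restores the $1/N$ decay and lowers the floor to $\delta^2+\delta^3q$, but the breakdown point stays at $q^{-1/3}$.

The exponent $1/3$ has a simple explanation. Suppose that $k$ eigenvalues are spread out and all the others are placed together, far away. The $k$ resolved eigenvectors mix with one another at the relative level $\delta k$. They also receive an amplitude $\delta$ from the large eigenspace, while their own total amplitude is $\sqrt{k/q}$. The two errors balance at $k=q^{1/3}$. The main work is to prove that no other spectrum does better.

Section 2 defines the model and reviews the literature. Section 3 treats the optimal design, Section 4 kernel regression, and Section 5 adaptive protocols. Section 6 discusses the scope of the results. All proofs are in the Appendix.

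## 2 Preliminaries

### 2.1 Notations

We work on $\mathbb C^q$ with $q\ge2$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\|\cdot\|_{L^p}$ is the $L^p$ norm of a random variable. The traceless part of $M$ is $M^\circ=M-\operatorname{Tr}[M]I/q$. The set of density matrices of rank at most $s$ is $\mathcal D_s$, so $\mathcal D_q$ is the whole state space. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants. We write
$$
\Phi_s(x)=\min\{sx,\sqrt x\}.
$$

### 2.2 Miscalibrated Measurements

**Definition 2.1 (Miscalibration).** A *setting* is a Hermitian matrix $O$ with $0\preceq O\preceq I$. A *miscalibration of size* $\delta\in(0,1]$ is a measurable map $O\mapsto\tilde O$ into the Hermitian matrices with $\|\tilde O-O\|_\infty\le\delta$. A *shot* with setting $O$ consumes one copy of $\rho$ and returns an eigenvalue $Y$ of $\tilde O$, drawn according to the Born rule.

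The statistician knows $\delta$ but not the map. The error is systematic, since the same setting always produces the same $\tilde O$.

**Definition 2.2 (Minimax Risks).** A *design* is a list of settings $O_1,\dots,O_N$, possibly random and with repetitions, chosen before any outcome is seen. An *adaptive protocol* may choose each setting using the earlier outcomes. We define
$$
\mathcal R_s=\inf_{\text{design},\ \hat\rho}\ \sup_{\rho\in\mathcal D_s}\ \sup_{O\mapsto\tilde O}\ \mathbb E\|\hat\rho-\rho\|_2^2 ,
$$
where the inner supremum is over miscalibrations of size $\delta$. The risk $\mathcal R_s^{\rm ad}$ is defined in the same way with adaptive protocols.

The designs of [20], with $n$ observables and $r$ shots each, are included with $N=nr$.

### 2.3 Related Work

For an exact apparatus, the rate $qs/N$ is well understood [13, 14], and adaptive lower bounds at every rank were obtained recently in [21]. Minima of a rank-dependent and a rank-free rate, as in $\Phi_s$, appear in [16]. The cost of measurements with few outcomes is studied in [2, 8, 17], and the damping factor of [20] expresses the same cost at the level of the design.

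Rosset et al. [24] showed that small errors in measurement settings can bias tomography and entanglement witnesses. Later work bounds the bias of particular estimators under noise [6, 23], examines adaptive schemes under detector noise [1], or learns a parametric model of the apparatus along with the state [22]. In our model the error may vary freely from one setting to another.

The closest minimax result is due to Aliakbarpour, Braverman, Chia and Liu [3]. Their adversary replaces a fixed fraction of the outcomes, and they determine the resulting error for non-adaptive measurements. That fraction does not depend on what is measured, so the eigenvalues play no role. In our model the damage depends on the spectrum, and this dependence creates the design problem. We are not aware of earlier minimax rates for observables with operator-norm errors.

Several of our tools are classical. We use the minimum-distance estimator of Yatracos [7, 26], the norm equivalence for the uniform measurement [19], and the projection argument of [13]. The variance bound for adaptive protocols follows Gill and Massar [9, 10]. Answering all queries from one reference law is the usual method for statistical-query lower bounds [4, 15]. Trees of planar rotations are familiar from state preparation [12], and aligning measurements with a preliminary estimate is standard in adaptive tomography [18].

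## 3 Minimax Design Theory

**Theorem 3.1 (Minimax Rate).** *Let $1\le s\le q$, $0<\delta\le1$ and $N\le\exp(q^{1/3}/2)$. Then*
$$
\mathcal R_s\asymp\min\left\{1,\ \ \delta^2q^{2/3}+\min\Big[\frac{qs}{N}+\Big(\frac{\delta q^2s}{N}\Big)^{2/3},\ \ \sqrt{\frac qN}+\Big(\frac{\delta q^2}{N}\Big)^{2/5}\Big]\right\}.
$$
*The upper bound holds for every $N$.*

Taking $s=q$ gives the structure-free problem of [20]. If $\delta=o(q^{-1/3})$, then $N=q^2$ shots estimate every state consistently.

Some restriction on $N$ is needed for the floor. With unlimited shots one can estimate $\operatorname{Tr}[\rho O]$ to within $2\delta$ on a fine net of all settings, and this determines $\rho$ to within $O(\delta)$.

### 3.1 Comb Designs

**Definition 3.2 (Comb).** Given orthonormal vectors $w_1,\dots,w_k$ with $1\le k\le q$, the associated *$k$-comb* is
$$
O=\sum_{\ell=1}^k\Big(\frac12+\frac{\ell}{2k}\Big)w_\ell w_\ell^* .
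$$
A shot *clicks at $w_\ell$* if its outcome is within $\delta$ of $1/2+\ell/(2k)$. The *comb design* uses $N$ independent $k$-combs with Haar-distributed vectors.

For $k<q$, the comb design is on average a unitary design in the sense of [20], with damping factor $k/(q-1)$.

**Lemma 3.3 (Stability of Combs).** *Let $\delta\le1/(8k)$. For any $k$-comb and any state, put $p_\ell=w_\ell^*\rho w_\ell$ and $p=\sum_\ell p_\ell$. The actual click probabilities $\tilde p_\ell$ satisfy*
$$
\sum_{\ell=1}^k|\tilde p_\ell-p_\ell|\lesssim\delta kp+\delta\sqrt p+\delta^2 .
$$

For a state $\sigma$ and a subset $B$ of the unit sphere, define
$$
\nu_\sigma(B)=q\int_Bw^*\sigma w\,\mathrm dw,\qquad \hat\nu(B)=\frac{q}{kN}\,\#\{\text{clicks at a vector in }B\},
$$
where $\mathrm dw$ is the uniform probability measure. Let $\mathcal B_j$ consist of the sets $\{w:w^*(\sigma-\sigma')w>0\}$ with $\sigma,\sigma'\in\mathcal D_j$. The minimum-distance estimator is
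$$
\hat\rho_j\in\operatorname*{arg\,min}_{\sigma\in\mathcal D_j}\ \sup_{B\in\mathcal B_j}|\nu_\sigma(B)-\hat\nu(B)| .
$$

**Theorem 3.4 (Upper Bound).** *Let $\delta\le1/(8k)$. There is a $j\le s$, depending only on $(q,k,N,s)$, such that under the comb design, for every $\rho\in\mathcal D_s$ and every miscalibration of size $\delta$,*
$$
\mathbb E\|\hat\rho_j-\rho\|_2^2\lesssim\Phi_s\Big(\frac{q^2}{kN}\Big)+\delta^2\Big(k^2+\frac qk\Big).
$$

When the first branch of $\Phi_s$ is active, the best $k$ is of order $(q^2s/(\delta^2N))^{1/3}$, truncated to $[q^{1/3},q]$. More data thus calls for more degenerate observables.

### 3.2 Lower Bounds

We use Gaussian priors. Let $q\ge q_0$, a large absolute constant, and let $1\le j\le q/100$ and $0<\zeta\le j^{-1/2}$. Let $\Psi\in\mathbb C^{q\times20}$ and $H,G\in\mathbb C^{q\times j}$ have independent centred complex Gaussian entries of variance $1/q$. Put
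$$
Z=H+\zeta\sqrt j\,G,\qquad \rho=\frac{UU^*}{\|U\|_2^2},\qquad 
U=\begin{cases}Z,\ \text{with } j=1&\text{(pure prior)},\\ (\Psi,\ Z/\sqrt j)&\text{(mixed prior)}.\end{cases}
$$
One should regard $\Psi$ and $H$ as known. The matrix $G$ contains about $qj$ unknown parameters and moves $\rho$ by about $\zeta$. The twenty heavy columns provide coherence between the eigenspaces of a setting, which lets a small rotation move probability between outcomes.

A *masking* consists of a miscalibration of size $\delta$ that may depend on $U$, together with reference outcome laws $Q_O$ that depend only on $(O,\Psi,H)$. We write $P_O$ for the actual outcome law.

**Lemma 3.5 (Reduction).** *Under either prior and any masking, a procedure has Bayes risk $\gtrsim\zeta^2$ in each of the following cases.*

*(a) It uses a design, and $\mathbb E\,\mathrm{KL}(P_O\|Q_O)\le qj/(4N)$ for every setting it can use.*

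*(b) When it is run with outcomes drawn from the reference laws, with probability at least $0.7$ all the settings it uses satisfy $P_O=Q_O$.*

The next two results hold for arbitrary eigenvalues and multiplicities. With an exact apparatus, a shot carries information of order at most $\zeta^2/q$ per distinct eigenvalue. Under miscalibration, only about $\zeta/\delta$ eigenvalues count.

**Proposition 3.6 (Information per Shot).** *Under either prior there is a masking such that every fixed setting satisfies*
$$
\mathbb E\,\mathrm{KL}(P_O\|Q_O)\lesssim\frac{\zeta^2}{q}\min\Big\{q,\ 1+\frac\zeta\delta\Big\}.
$$

**Proposition 3.7 (Exact Masking).** *Under the pure prior with $\zeta=c\min\{1,\delta q^{1/3}\}$, there is a masking such that every fixed setting satisfies*
$$
\mathbb P\big(\|H\|_2\ge1/2,\ P_O\ne Q_O\big)\le\exp(-q^{1/3}).
$$

### 3.3 MUB and Pauli Designs

Both standard families of observables break down well before $q^{-1/3}$. Consider a unitary design of $n$ settings with simple spectra and eigenprojections $\Pi_{i\ell}$, each measured $r$ times. The LSE of [20] is
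$$
\hat\rho^{\rm LSE}=\frac{q+1}{n}\sum_{i,\ell}\hat p_{i\ell}\Pi_{i\ell}-I,
$$
where $\hat p_{i\ell}$ are the observed frequencies.

**Proposition 3.8 (Least Squares).** *For every such design, including MUBs with any choice of simple spectra, there are a pure state and a spectrum-preserving miscalibration of size $\delta$ for which the LSE has squared bias $\gtrsim\min\{1,\delta^2q^2\}$. The risk of its projection onto the state space obeys the same lower bound in the limit $r\to\infty$.*

**Proposition 3.9 (Few Eigenvalues).** *Suppose that an adaptive protocol uses only settings with at most $k$ distinct eigenvalues. Then, for every $N$ and every estimator, its worst-case risk over pure states and miscalibrations of size $\delta$ is*
$$
\gtrsim\min\Big\{1,\ \frac{q^2}{kN}+\frac{\delta^2q}{k+\log N}\Big\}.
$$

For tensorized Pauli observables $k=2$, so they fail once $\delta\gtrsim\sqrt{\log(eN)/q}$.

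## 4 Kernel Regression

The spectrum is often fixed by the hardware. Call $O$ a *ladder* if it has the simple eigenvalues $\lambda_\ell=(\ell-1)/(q-1)$, $1\le\ell\le q$. Rescaled number operators and angular momenta are ladders. Let $\mathcal R_s^{\rm lad}$ be the minimax risk over designs made of ladders.

We use $N$ independent Haar rotations of a ladder and the Gaussian kernel $K(x,y)=\exp(-k^2(x-y)^2/8)$, with a real parameter $k\in[1,q]$. Let $\gamma$ be the standard normal density and $\varphi_z(x)=k\gamma(k(x-z))$. Then
$$
\int\varphi_z(x)\varphi_z(y)\,\mathrm dz=\frac{k}{2\sqrt\pi}\,|K(x,y)|^2 .
$$
Replacing the kernel Gram superoperator in the QUARK estimator of [20] by its mean over the design gives
$$
\hat\rho^K=\frac Iq+\frac1{N\alpha}\sum_{i=1}^N\int\varphi_z(Y_i)\,\varphi_z(O_i)^\circ\,\mathrm dz,\qquad
\alpha=\frac1{q^2-1}\int\|\varphi_z(O)^\circ\|_2^2\,\mathrm dz .
$$
This is defined for all real outcomes, so $Y_i$ need not be matched to a nominal eigenvalue. Let $\hat\rho^K_+$ be its Frobenius projection onto $\mathcal D_q$.

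The following lemma shows that smoothed spectral measures are stable even when eigenvectors are not.

**Lemma 4.1 (Local Stability).** *If $\|\tilde O-O\|_\infty\le\delta\le1/k$, then for every $z\in\mathbb R$,*
$$
\pm\big(\varphi_z(\tilde O)-\varphi_z(O)\big)\preceq C\delta k^2\big(I+k^2(O-z)^2\big)^{-1}.
$$

**Theorem 4.2 (Risk of QUARK).** *Under the Haar ladder design, for every $k\in[1,q]$, every $\rho\in\mathcal D_s$ and every miscalibration of size $\delta$,*
$$
\mathbb E\|\hat\rho^K_+-\rho\|_2^2\lesssim\Phi_s\Big(\frac{q^2}{kN}\Big)+\delta^2qk .
$$

**Theorem 4.3 (Optimality for Pure States).** *If $N\le q/\delta^2$, then*
$$
\mathcal R_1^{\rm lad}\asymp\min\Big\{1,\ \frac qN+\delta\sqrt{\frac{q^3}N}\Big\},
$$
*and $\hat\rho^K_+$ attains this rate with $k=\min\{q,\ \delta^{-1}\sqrt{q/N}\}$.*

The optimal bandwidth $1/k$ increases with the sample size, which is the opposite of its behaviour in density estimation. Here smoothing increases the variance and reduces the bias. At $\delta=1/q$ and $N=q^3$, QUARK has worst-case risk of order $1/q$ over pure states, while the LSE has risk at least a constant.

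## 5 Adaptive Tomography

Mixing among the vectors of a comb is proportional to the probability that they carry. If a pure state is already known to accuracy $\zeta$, these vectors can be chosen almost orthogonal to it. The mixing error then shrinks in proportion to $\zeta$, and about $\min\{q,1/\delta\}$ eigenvalues become usable.

**Theorem 5.1 (Adaptive Minimax Rate).** *If $N\le\exp(q^{1/3}/2)$, then*
$$
\mathcal R_1^{\rm ad}\asymp\min\Big\{1,\ (1+\delta q)\Big(\frac qN+\delta^2\Big)\Big\}.
$$
*The upper bound holds for every $N$.*

In particular, for such $N$, no adaptive protocol is uniformly consistent on any $\mathcal D_s$ once $\delta\ge q^{-1/3}$.

## 6 Discussion

Finite precision changes which designs are optimal. Take pure states with $\delta=q^{-2/5}$ and $N=q^2$, for large $q$. The LSE with MUBs, every protocol based on Pauli observables, and every design of ladders have worst-case risk bounded away from zero. Combs attain $q^{-2/15}$, and adaptive combs attain $q^{-1/5}$.

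The model concerns scalar observables acting on the system itself. It does not cover vector-valued readouts or structured errors that can be learned. Our upper bounds draw a fresh random setting for each shot. The estimator $\hat\rho^K_+$ is explicit, but we do not claim that the minimum-distance estimators are computationally efficient.

Theorem 3.1 is sharp at every rank. For ladders and for adaptive protocols, we have proved matching bounds only for pure states, and their rates at growing rank remain open.

## Appendix A: Standard Tools

**(T1) Haar moments.** For $u$ uniform on the unit sphere, $M$ Hermitian and $p\ge1$,
$$
\|u^*M^\circ u\|_{L^2}=\frac{\|M^\circ\|_2}{\sqrt{q(q+1)}},\qquad \|u^*M^\circ u\|_{L^p}\lesssim\frac{p\,\|M^\circ\|_2}{q}.
$$
The second bound follows from the moment bound for Gaussian quadratic forms [25]. By Hölder's inequality, $\|u^*M^\circ u\|_{L^1}\asymp\|M^\circ\|_2/q$.

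For Haar $V$, any state $\rho$ and $M\succeq0$, it follows that $\|\operatorname{Tr}[\rho VMV^*]\|_{L^2}\lesssim\operatorname{Tr}[M]/q$. For Hermitian $M$ and $S$, Schur's lemma gives
$$
\mathbb E\big[\operatorname{Tr}[SVM^\circ V^*]\,VM^\circ V^*\big]=\frac{\|M^\circ\|_2^2}{q^2-1}\,S^\circ .
$$

**(T2) Spectral projections.** If $E$ and $F$ are spectral projections of Hermitian matrices $A$ and $B$, belonging to sets at distance $d>0$, then $\|EF\|_\infty\le\frac\pi2\|A-B\|_\infty/d$ [5, Chapter VII].

**(T3) Uniform deviations.** A class of sets defined by one quadratic inequality in $v$ real parameters has VC dimension $O(v)$ [11]. Suppose that each of $N$ i.i.d. trials produces a point with probability $\pi_0$ and nothing otherwise. For a class of VC dimension at most $v$, where $v\ge1$,
$$
\mathbb E\sup_B\Big|\frac{\#\{\text{points in }B\}}N-\mathbb P(\text{a trial gives a point in }B)\Big|^2\lesssim\frac{v\pi_0}N .
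$$
This follows from the usual VC bound [7, 25] by conditioning on the number of points.

**(T4) Cost of a rotation.** For a unitary $V$, measuring $V^*OV$ on the state with factor $U$ gives the same law as measuring $O$ on the state with factor $VU$. Call $\|V^*OV-O\|_\infty=\|[O,V]\|_\infty$ the *cost* of $V$.

Suppose $V$ is the identity outside the spectral subspace of an interval of length $w$. Subtracting the midpoint of the interval from $O$ shows that the cost is at most $w\|V-I\|_\infty$. Simultaneous rotations on disjoint intervals cost the maximum of their costs. A product of rotations costs at most the sum.

**(T5) Normalization.** Let $x$ be a nonnegative vector and $y$ a positive one, with normalizations $\bar x,\bar y$. Then
$$
\Big(\sum_\ell x_\ell\Big)\mathrm{KL}(\bar x\|\bar y)\le\sum_\ell\Big(x_\ell\log\frac{x_\ell}{y_\ell}-x_\ell+y_\ell\Big)\le\sum_\ell\frac{(x_\ell-y_\ell)^2}{y_\ell}.
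$$

## Appendix B: Proofs

### B.1 Comb Designs

*Proof of Lemma 3.3.* Distinct eigenvalues of the comb are at least $1/(2k)$ apart. Each eigenvalue of $\tilde O$ is therefore within $\delta$ of exactly one of them.

For $S\subseteq\{1,\dots,k\}$, let $\Pi_S$ and $\tilde\Pi_S$ be the corresponding spectral projections of $O$ and $\tilde O$. Put $D=\tilde\Pi_S-\Pi_S$, and let $\Pi_0$ project onto the kernel of $O$. Applying (T2) to $\tilde\Pi_S(I-\Pi_S)$ and $(I-\tilde\Pi_S)\Pi_S$ gives $\|D\|_\infty\lesssim\delta k$. The eigenvalue $0$ is at distance at least $1/2$ from the others, so (T2) also gives
$$
\|D\Pi_0\|_\infty=\|\tilde\Pi_S\Pi_0\|_\infty\lesssim\delta,\qquad \|\Pi_0D\Pi_0\|_\infty=\|\tilde\Pi_S\Pi_0\|_\infty^2\lesssim\delta^2 .
$$
Split $D$ into four blocks with respect to $\Pi_0$ and use $\operatorname{Tr}[\rho(I-\Pi_0)]=p$. The Cauchy–Schwarz inequality gives $|\operatorname{Tr}[\rho D]|\lesssim\delta kp+\delta\sqrt p+\delta^2$. Apply this to $S=\{\ell:\tilde p_\ell>p_\ell\}$ and to its complement. ∎

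*Proof of Theorem 3.4.* Put $x=q^2/(kN)$. The loss is at most $2$, so we may assume $x\le1$ and $\delta^2q\le k$.

With an exact apparatus, $\mathbb E\hat\nu=\nu_\rho$. Since $\mathbb Ep=k/q$, Lemma 3.3 shows that in general
$$
\sup_B|\mathbb E\hat\nu(B)-\nu_\rho(B)|\lesssim\delta k+\delta\sqrt{q/k}.
$$
In particular, a shot clicks with probability $\lesssim k/q$.

Writing $\sigma=AA^*$ and $\sigma'=A'A'^*$ with $A,A'\in\mathbb C^{q\times j}$ shows that $\mathcal B_j$ has VC dimension $O(qj)$. By (T3),
$$
\mathbb E\sup_{\mathcal B_j}|\hat\nu-\mathbb E\hat\nu|^2\lesssim jx .
$$

By (T1), the total variation distance between $\nu_\sigma$ and $\nu_{\sigma'}$ is of order $\|\sigma-\sigma'\|_2$ for all states. For $\sigma,\sigma'\in\mathcal D_j$, it is attained on $\mathcal B_j$. Hence, for every $\sigma\in\mathcal D_j$,
$$
\|\hat\rho_j-\sigma\|_2\lesssim\sup_{\mathcal B_j}|\hat\nu-\nu_\sigma|\lesssim\sup_{\mathcal B_j}|\hat\nu-\nu_\rho|+\|\rho-\sigma\|_2 .
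$$
If $j=s$, take $\sigma=\rho$. Otherwise keep the $j$ largest eigenvalues of $\rho$ and distribute the removed mass equally among them, which gives $\|\rho-\sigma\|_2^2\le2/j$. The choice $j=\min\{s,\lceil x^{-1/2}\rceil\}$ proves the theorem. ∎

### B.2 The Reduction

*Proof of Lemma 3.5.* Split the rows of each matrix into blocks of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$, indexed by $1$ and $2$. Let $\mathcal T$ be the event that $Z_1^*Z_1\succeq I/4$ and $\|U\|_2^2\le30$. For $q\ge q_0$, Gaussian singular value bounds [25] give $\mathbb P(\mathcal T)\ge0.9$.

We claim that there is a $c_1>0$ such that, for every matrix $S$,
$$
\mathbb P\big(\mathcal T,\ \|\rho-S\|_2\le c_1\zeta\ \big|\ \Psi,H\big)\le e^{-qj}.\tag{1}
$$
Condition also on $G_1$. The lower left block of $\|U\|_2^2\,\rho$ equals $Z_2Z_1^*/j$ plus a fixed matrix. On the event in (1), this block is within $30c_1\zeta$ of a real multiple of $S_{21}$. Multiply on the right by $Z_1(Z_1^*Z_1)^{-1}$, which has norm at most $2$. It follows that $G_2$ is within $60c_1\sqrt j$ of a fixed real affine line.

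The matrix $G_2$ has $d\ge qj$ independent real coordinates of variance $1/(2q)$. After projecting orthogonally to the line, the Gaussian small-ball bound gives probability at most $(Cc_1)^{d-1}$. This proves (1) for small $c_1$.

Let $\mathcal E=\mathcal T\cap\{\|\hat\rho-\rho\|_2\le c_1\zeta\}$. When outcomes are drawn from the reference laws, $\hat\rho$ is independent of $G$ given $(\Psi,H)$. So $\mathcal E$ has probability at most $e^{-qj}$ in the reference experiment.

In case (a), the divergence of the actual experiment from the reference experiment is at most $qj/4$. Data processing gives
$$
\mathbb P(\mathcal E)\le\frac{qj/4+\log2}{qj}\le\frac12 .
$$
In case (b), couple the two experiments until the first setting with $P_O\ne Q_O$. This gives $\mathbb P(\mathcal E)\le0.3+e^{-qj}\le1/2$.

In both cases the error exceeds $c_1\zeta$ with probability at least $0.4$. ∎

### B.3 Masking Pure States

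Fix a setting $O$. For a set $J$ of its distinct eigenvalues, let $\Pi_J$ be the spectral projection and $m_J$ its rank. Single eigenvalues are indexed by $\ell$. Under the pure prior, put
$$
a_J=\|\Pi_JU\|_2,\qquad \mu_J^2=\mathbb E[a_J^2\mid H]=\|\Pi_JH\|_2^2+\frac{\zeta^2m_J}q,\qquad \xi_J=\frac{\sqrt q}\zeta\,(a_J-\mu_J).
$$
The reference law is $Q_O(\ell)\propto\mu_\ell^2$. Quantities attached to disjoint sets are independent, also conditionally on $H$.

The map $G\mapsto a_J$ is $\zeta$-Lipschitz, and $|\mu_J-\mathbb E[a_J\mid H]|$ is at most the conditional standard deviation of $a_J$. Gaussian concentration and the bound $\mu_J\ge\zeta/\sqrt q$ give, respectively,
$$
\mathbb E\big[e^{c_0\xi_J^2}\mid H\big]\le2,\qquad \chi_J:=\frac{(a_J^2-\mu_J^2)^2}{\mu_J^2}\le\frac{\zeta^2}q\,\xi_J^2(2+|\xi_J|)^2 .\tag{2}
$$

We use one operation repeatedly. Suppose $J$ is partitioned into parts $J_1,\dots,J_n$. To *balance* $J$ is to apply the planar rotation that takes $\Pi_JU/a_J$ to the unit vector
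$$
\sum_i\frac{\mu_{J_i}}{\mu_J}\,\frac{\Pi_{J_i}U}{a_{J_i}} .
$$
This multiplies each $\Pi_{J_i}U$ by a positive scalar, makes their norms proportional to $\mu_{J_i}$, and preserves $a_J$. The two unit vectors have a real inner product, so $\|V-I\|_\infty$ equals their distance. Therefore
$$
\|V-I\|_\infty\le\frac{2}{\mu_J}\Big(\sum_i(a_{J_i}-\mu_{J_i})^2\Big)^{1/2}=:\theta_J .\tag{3}
$$

Suppose that, after some rotations, the spectrum is partitioned into sets $J\in\mathcal J$, each of which has kept its norm $a_J$ and has internal amplitudes proportional to $\mu_\ell$. Then (T5) gives
$$
\mathrm{KL}(P_O\|Q_O)\le\|U\|_2^{-2}\sum_{J\in\mathcal J}\chi_J .\tag{4}
$$
For $q\ge q_0$, the $L^{10}$ norm of $\|U\|_2^{-2}$ is bounded.

*Proof of Proposition 3.6 for the pure prior.* Divide $[0,1]$ into $L$ equal intervals, called bins. Partition each nonempty bin $J$ into its distinct eigenvalues, of which there are at most $m_J$. Call $J$ *good* if $\theta_J\le\Lambda\zeta$, where $\Lambda$ is a large constant.

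If $J$ is bad, then either $q\|\Pi_JH\|_2^2\le m_J/\Lambda$ or $\sum_{\ell\in J}\xi_\ell^2>\Lambda m_J/4$. The first variable has the Gamma distribution with shape $m_J$. Together with (2), this gives
$$
\mathbb P(J\text{ is bad})\le(e/\Lambda)^{m_J}+2^{m_J}e^{-c_0\Lambda m_J/4}\le e^{-m_J}.\tag{5}
$$

Balance every good bin and leave the others unchanged. By (T4), the cost is at most $\Lambda\zeta/L$. This is at most $\delta$ for $L=\lceil\Lambda\zeta/\delta\rceil$.

Now apply (4), with $\mathcal J$ consisting of the good bins and the individual eigenvalues in the bad bins. By (2), (5) and Hölder's inequality, the expected contribution of a bin is
$$
\lesssim\frac{\zeta^2}q\big(1+m_Je^{-m_J/2}\big)\lesssim\frac{\zeta^2}q .
$$
There are at most $\min\{q,L\}$ nonempty bins. ∎

*Proof of Proposition 3.7.* Use the same construction with $L=\lceil q^{1/3}\rceil$. Its cost is at most $\Lambda\zeta/L\le\delta/2$. The resulting amplitudes $a'_\ell$ satisfy
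$$
\sum_\ell(a'_\ell-\mu_\ell)^2=\frac{\zeta^2}q\sum_JX_J,\qquad X_J=\xi_J^2\,\mathbf 1_{\{J\text{ good}\}}+\mathbf 1_{\{J\text{ bad}\}}\sum_{\ell\in J}\xi_\ell^2 .
$$
The $X_J$ are independent. By (2), (5) and the Cauchy–Schwarz inequality,
$$
\mathbb Ee^{c_0X_J/2}\le2+(2/e)^{m_J/2}\le3 .
$$
Hence $\sum_JX_J\le CL$ except with probability $e^{-L}$.

Suppose that this holds and that $\|H\|_2\ge1/2$. Balance the whole spectrum of the rotated vector, partitioned into single eigenvalues. By (3), with $a'_\ell$ in place of $a_\ell$, the additional cost is
$$
\lesssim\zeta\sqrt{L/q}\lesssim\zeta q^{-1/3}.
$$
This is at most $\delta/2$ when the constant in the definition of $\zeta$ is small. The outcome law is now exactly $Q_O$. On the complementary event, omit the last rotation. ∎

### B.4 Masking Mixed States

*Proof of Proposition 3.6 for the mixed prior.* Round the eigenvalues of $O$ down to multiples of $\delta/2$. This uses half of the error budget, and from now on $O$ denotes the rounded setting. Divide $[0,1]$ into bins of length at most $\delta/(\Lambda\zeta)$, where $\Lambda\ge1$ is a large constant. This can be done with $\lesssim\min\{q,1+\zeta/\delta\}$ nonempty bins.

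Write $\Psi_\ell=\Pi_\ell\Psi$, and similarly $Z_\ell$ and $U_\ell$. Define
$$
\mu_\ell^2=\mathbb E\big[\|U_\ell\|_2^2\mid\Psi,H\big]\ge\|\Psi_\ell\|_2^2,\qquad d_\ell=\|U_\ell\|_2^2-\mu_\ell^2,\qquad Q_O(\ell)\propto\mu_\ell^2 .
$$
The $d_\ell$ are independent centred Gaussian quadratic forms in $(H,G)$, and they are independent of $\Psi$. The variable $q\|\Psi_\ell\|_2^2$ is Gamma with shape $20m_\ell$. Hence
$$
\|d_\ell\|_{L^{32}}\lesssim\frac{\zeta\sqrt{m_\ell}}q,\qquad \big\|\,\|\Psi_\ell\|_2^{-2}\big\|_{L^{16}}\lesssim\frac q{m_\ell}.\tag{6}
$$

**Step 1: the rotation.** Fix a nonempty bin and restrict all matrices to its spectral subspace. Let $m$ be its dimension and $n$ its number of distinct eigenvalues. Because of the rounding,
$$
n\le\min\{m,\ 3/\zeta\}.\tag{7}
$$
Let $P$ project onto the column space of the restricted $\Psi$, and put
$$
t_\ell=-\frac{d_\ell}{2\|\Psi_\ell\|_2^2},\qquad D=\sum_\ell t_\ell\Pi_\ell,\qquad A=DP-PD .
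$$
The matrix $A$ is anti-Hermitian. Call the bin *good* if
$$
\Psi^*\Psi\succeq\frac m{2q}I\qquad\text{and}\qquad\|D\Psi\|_2^2\le C_1\frac{\zeta^2n}q .
$$

The first condition fails with probability at most $Ce^{-cm}$. By (6), $\|D\Psi\|_2^2=\sum_\ell d_\ell^2/(4\|\Psi_\ell\|_2^2)$ is a sum of $n$ independent variables with $L^{16}$ norms $\lesssim\zeta^2/q$. For large $C_1$, the Marcinkiewicz–Zygmund inequality therefore gives
$$
\mathbb P(\text{bad})\lesssim n^{-8},\qquad \big\|\,\|D\Psi\|_2\big\|_{L^{16}}\lesssim\zeta\sqrt{n/q}.\tag{8}
$$

On a good bin,
$$
\|A\|_\infty\le2\|DP\|_\infty\le2\sqrt{2q/m}\,\|D\Psi\|_2\lesssim\zeta .
$$
Set $V=e^A$ on good bins and $V=I$ on bad ones. By (T4), the cost is at most $\delta/2$ when $\Lambda$ is large.

**Step 2: the residual.** Let $e_\ell=\|\Pi_\ell VU\|_2-\mu_\ell$, and let $|e|$ be the Euclidean norm of these numbers over the bin. We show that
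$$
\big\|\,|e|\,\big\|_{L^8}\lesssim\zeta/\sqrt q .\tag{9}
$$

On a bad bin, $|e_\ell|\le|d_\ell|/\|\Psi_\ell\|_2$, so $|e|\le2\|D\Psi\|_2$. By (8) and Hölder's inequality, this case contributes $\lesssim\zeta\sqrt{n/q}\cdot n^{-1/2}$.

On a good bin, compare $VU$ with $U^\sharp=((I+D)\Psi,\ Z/\sqrt j)$. The choice of $t_\ell$ gives $\|\Pi_\ell U^\sharp\|_2^2=\mu_\ell^2+t_\ell^2\|\Psi_\ell\|_2^2$. Hence
$$
0\le\|\Pi_\ell U^\sharp\|_2-\mu_\ell\le t_\ell^2\|\Psi_\ell\|_2 .
$$
By (6) and (7), these differences contribute $\lesssim\zeta^2\sqrt{n/q}\lesssim\zeta/\sqrt q$ to (9).

It remains to bound the Frobenius norm of
$$
VU-U^\sharp=(e^A-I-A)U+\Big(-PD\Psi,\ \ \frac{DPZ-PDZ}{\sqrt j}\Big).
$$
Each of the following four terms has $L^8$ norm $\lesssim\zeta/\sqrt q$ on the good event. We use the Marcinkiewicz–Zygmund inequality for sums of independent centred matrices.

- We have $\|PD\Psi\|_2\le\sqrt{2q/m}\,\|\sum_\ell t_\ell\Psi_\ell^*\Psi_\ell\|_2$. The summands are independent and centred, with norms at most $|d_\ell|$. Their sum has $L^8$ norm $\lesssim\zeta\sqrt m/q$.

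- We have $\|DPZ\|_2/\sqrt j\lesssim\zeta\|PZ\|_2/\sqrt j$. The projection $P$ has rank at most $20$ and is independent of $Z$. So $\|PZ\|_2$ has $L^8$ norm $\lesssim\sqrt{j/q}$.

- We have $\|PDZ\|_2/\sqrt j\le\sqrt{2q/(mj)}\,\|\sum_\ell t_\ell\Psi_\ell^*Z_\ell\|_2$. The summands are independent, and they are centred because they change sign with $\Psi_\ell$. Given $\Psi$, the variable $\|\Psi_\ell^*Z_\ell\|_2/\|\Psi_\ell\|_2$ has $L^{16}$ norm $\lesssim\sqrt{j/q}$. By (6), each summand has $L^8$ norm $\lesssim\zeta\sqrt j/q$, and there are $n\le m$ of them.

- We have $\|(e^A-I-A)U\|_2\le\|A\|_\infty\|AU\|_2$. The norm $\|AU\|_2$ is at most $\|D\Psi\|_2$ plus the three preceding terms. This gives $\lesssim\zeta^2\sqrt{n/q}\lesssim\zeta/\sqrt q$ by (7).

This proves (9).

**Step 3: the divergence.** The contribution of the bin to the right side of (T5) is
$$
\sum_\ell\frac{e_\ell^2(2\mu_\ell+e_\ell)^2}{\mu_\ell^2}\le8|e|^2+2|e|^4\sum_\ell\|\Psi_\ell\|_2^{-2}.
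$$
By (6), (7) and (9), its $L^{4/3}$ norm is $\lesssim\zeta^2/q+\zeta^4n/q\lesssim\zeta^2/q$. For the full matrix $U$, the normalizing factor $\|U\|_2^{-2}$ has bounded $L^4$ norm. Hölder's inequality and summation over the bins finish the proof. ∎

### B.5 Standard Designs

*Proof of Proposition 3.8.* In each setting, group consecutive eigenvalues into $\lfloor q/2\rfloor$ disjoint pairs. At least half of the pairs have gap at most $6/q$.

Let $(\psi,\phi)$ be a Haar-distributed orthonormal pair, and put $\rho=\psi\psi^*$ and $S=\psi\phi^*+\phi\psi^*$. For a pair of eigenvectors $w_1,w_2$ with small gap, put $p_\ell=w_\ell^*\rho w_\ell$ and $f_\ell=w_\ell^*Sw_\ell$.

Let $\theta=\min\{\pi/8,\delta q/6\}$. Rotating the amplitudes $(\sqrt{p_1},\sqrt{p_2})$ through the angle $\pm\theta$ costs at most $\delta$. It preserves $p_1+p_2$ and changes $p_1$ by
$$
\pm\sin(2\theta)\sqrt{p_1p_2}+\sin^2(\theta)\,(p_2-p_1).
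$$
Choose the sign of $f_1-f_2$. Then $f_1p_1+f_2p_2$ changes by
$$
\sin(2\theta)\,|f_1-f_2|\sqrt{p_1p_2}+\sin^2(\theta)\,(p_2-p_1)(f_1-f_2).
$$
The second term has mean zero, by the symmetry $\phi\mapsto-\phi$. The first has mean $\gtrsim\theta/q^2$. Indeed, $q^2\,\mathbb E\big[|f_1-f_2|\sqrt{p_1p_2}\big]$ is positive for each $q$, and has a positive lower limit because the rescaled coordinates converge to independent Gaussians.

Apply these rotations to all pairs with small gap. The bias
$$
b=\frac{q+1}n\sum_{i,\ell}(\tilde p_{i\ell}-p_{i\ell})\Pi_{i\ell}
$$
satisfies $\mathbb E\operatorname{Tr}[bS]\gtrsim\theta$. So some $(\psi,\phi)$ has $|\phi^*b\psi|\gtrsim\theta$, which proves the first assertion.

The unitary design property gives $n^{-1}\sum_{i,\ell}p_{i\ell}^2=2/(q+1)$. Combined with the Cauchy–Schwarz inequality, it also gives
$$
\|b\|_2^2\le\frac{q+1}n\sum_{i,\ell}(\tilde p_{i\ell}-p_{i\ell})^2\lesssim1 ,
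$$
because probability moves only within pairs. Let $\rho+E$ be the projection of $\rho+b$ onto the state space. It commutes with $\rho+b$, so $[\rho,b]=-[E,\rho+b]$. Therefore $\theta\lesssim\|[\rho,b]\|_2\lesssim\|E\|_2$. As $r\to\infty$, the projected LSE converges to $\rho+E$. ∎

*Proof of Proposition 3.9.* For the first term, take an exact apparatus and the pure states
$$
\psi_x=\big(\sqrt{1-|x|^2},\ x\big),\qquad x\in\Big[-\frac1{2\sqrt q},\frac1{2\sqrt q}\Big]^{q-1}.
$$
Each function $x\mapsto\|\Pi_\ell\psi_x\|_2$ is $2$-Lipschitz. So the Fisher information of one shot has trace at most $16k$. By the chain rule, that of an adaptive protocol has trace at most $16kN$.

Under the product cosine-squared prior, the van Trees inequality [9] gives
$$
\mathbb E|\hat x-x|^2\ge\frac{(q-1)^2}{16kN+Cq^2}.
$$
Since $\|\psi_x\psi_x^*-\psi_y\psi_y^*\|_2\ge|x-y|$, the risk is $\gtrsim\min\{1,q^2/(kN)\}$.

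For the second term, first take two pure states at angle $\delta$ and the planar rotation $V$ between them. The miscalibration $O\mapsto V^*OV$ makes one produce the ideal data of the other. So every protocol has risk $\gtrsim\delta^2$, which suffices for $q<q_0$.

For $q\ge q_0$, use the pure prior with $\zeta^2=c\min\{1,\delta^2q/(k+\log N)\}$. Balance the whole spectrum of each setting whenever this costs at most $\delta$.

In the reference experiment, the settings are independent of $G$ given $H$. By (2) and a union bound, with probability at least $0.9$ all of them satisfy $\sum_\ell\xi_\ell^2\le C(k+\log N)$. Also $\|H\|_2\ge1/2$ with probability at least $0.9$. On both events, (3) shows that every setting is balanced, so Lemma 3.5(b) applies. ∎

### B.6 The Minimax Rate

*Proof of Theorem 3.1.* If $\delta>1/(8k)$, the right side of Theorem 3.4 is at least a constant. So that expression bounds $\mathcal R_s$, up to a constant, for every $k\le q$. Take $k$ of order
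$$
\Big(\frac{q^2s}{\delta^2N}\Big)^{1/3}\qquad\text{or}\qquad\Big(\frac{q}{\delta^2\sqrt N}\Big)^{2/5},
$$
truncated to $[q^{1/3},q]$. In this interval $q/k\le k^2$. The two choices give the two expressions in the inner minimum, plus $\delta^2q^{2/3}$.

For the lower bound, the preceding proof gives $\mathcal R_s\gtrsim1/N+\delta^2$. Since $(\delta/N)^{2/3}\le1/N+\delta^2$, this settles $q<q_0$.

Let $q\ge q_0$. A design is independent of $U$, and $N\exp(-q^{1/3})\le0.1$. Proposition 3.7 and Lemma 3.5(b) therefore give
$$
\mathcal R_s\ge\mathcal R_1\gtrsim\min\{1,\delta^2q^{2/3}\}.
$$

Put $F(j)=qj/N+(\delta q^2j/N)^{2/3}$. We next show that
$$
\mathcal R_s\gtrsim\min\{1/j,\ F(j)\}\qquad(1\le j\le s).\tag{10}
$$
Changing $j$ by a constant factor changes the right side by at most a constant factor. For $j\le40$ we may thus use the pure prior. For larger $j$ we may assume $j\le\min\{s-20,q/100\}$ and use the mixed prior.

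Apply Proposition 3.6 with two values of $\zeta$.

- For $\zeta^2=c\min\{1/j,qj/N\}$, the expected divergence is $\lesssim\zeta^2$. This is at most $qj/(4N)$ when $c$ is small.
- For $\zeta^2=c\min\{1/j,(\delta q^2j/N)^{2/3}\}$, we may assume $\zeta\ge\delta$, because $\mathcal R_s\gtrsim\delta^2$. The expected divergence is then $\lesssim\zeta^3/(\delta q)$. This is again at most $qj/(4N)$.

Lemma 3.5(a) now proves (10).

If $F(s)\le1/s$, take $j=s$ in (10). If $F(1)\ge1$, take $j=1$. Otherwise some $j\le s$ satisfies $F(j)\asymp1/j$. For this $j$ we have $1/j\gtrsim qj/N$ and $1/j\gtrsim(\delta q^2j/N)^{2/3}$. Hence
$$
\mathcal R_s\gtrsim\frac1j\gtrsim\sqrt{\frac qN}+\Big(\frac{\delta q^2}N\Big)^{2/5}.\qquad∎
$$

### B.7 Kernel Regression

*Proof of Lemma 4.1.* Put $A=k(O-z)$, $E=k(\tilde O-O)$ and $h(x)=(1+x^2)\gamma(x)$. The function $h$ is Schwartz. Its Fourier representation and the bound $\|e^{it(A+E)}-e^{itA}\|_\infty\le|t|\,\|E\|_\infty$ give $\|h(A+E)-h(A)\|_\infty\lesssim\|E\|_\infty$.

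Let $R=(A+i)^{-1}$ and $\tilde R=(A+E+i)^{-1}=R(I-E\tilde R)$. Then
$$
\gamma(A+E)-\gamma(A)=R\Big[(I-E\tilde R)\,h(A+E)\,(I-E\tilde R)^*-h(A)\Big]R^* .
$$
The bracket is Hermitian and has norm $\lesssim\|E\|_\infty\le\delta k$. Since $RR^*=(I+A^2)^{-1}$, multiplying by $k$ proves the lemma. ∎

*Proof of Theorem 4.2.* We may assume $\delta k\le1$ and $N\ge q$, since otherwise the bound is at least a constant. The Gaussian convolution identity gives
$$
\alpha=\frac{k}{2\sqrt\pi\,q(q^2-1)}\sum_{\ell,\ell'}\Big(1-e^{-k^2(\lambda_\ell-\lambda_{\ell'})^2/4}\Big)\asymp\frac kq .
$$
Put $\omega(z)=(k/q)\sum_\ell(1+k^2(\lambda_\ell-z)^2)^{-1}$. Because $k\le q$,
$$
\omega\lesssim1,\qquad\int\omega(z)\,\mathrm dz=\pi,\qquad\|\varphi_z(O)\|_2^2\lesssim kq .
$$
Let $p_z=\operatorname{Tr}[\rho\varphi_z(O)]$ and $\tilde p_z=\operatorname{Tr}[\rho\varphi_z(\tilde O)]=\mathbb E[\varphi_z(Y)\mid O]$. Lemma 4.1 and (T1) give
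$$
\|\tilde p_z-p_z\|_{L^2}\lesssim\delta k\,\omega(z),\qquad\|\tilde p_z\|_{L^2}\lesssim\omega(z).\tag{11}
$$

**Bias.** By (T1), the estimator is unbiased when $\tilde O=O$. Also, $\int\mathbb E\operatorname{Tr}[S\varphi_z(O)^\circ]^2\,\mathrm dz=\alpha$ for traceless Hermitian $S$ with $\|S\|_2=1$. By the Cauchy–Schwarz inequality, the bias $b=\mathbb E\hat\rho^K-\rho$ satisfies
$$
\|b\|_2^2\le\frac1\alpha\int\|\tilde p_z-p_z\|_{L^2}^2\,\mathrm dz\lesssim\delta^2qk .
$$

**Fluctuation.** Let $W=\hat\rho^K-\mathbb E\hat\rho^K$. For a fixed unit vector $u$, put $F_z=u^*\varphi_z(O)^\circ u$. By (T1), $\|F_z\|_{L^p}\lesssim p\sqrt{k/q}$. Since $\int\varphi_z(Y)\,\mathrm dz=1$, Jensen's inequality and (11) give
$$
\mathbb E\Big|\int\varphi_z(Y)F_z\,\mathrm dz\Big|^p\le\int\|\tilde p_z\|_{L^2}\,\|F_z\|_{L^{2p}}^p\,\mathrm dz\le\big(Cp\sqrt{k/q}\big)^p .
$$
So $u^*Wu$ is an average of $N$ independent centred variables with sub-exponential norm $\lesssim\sqrt{q/k}$. Bernstein's inequality and a net of the sphere [25] give $\mathbb E\|W\|_\infty^2\lesssim q^2/(kN)$.

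**Projection.** Let $\rho+E$ be the projection of $\rho+W$ onto $\mathcal D_q$. Then $\|E\|_2^2\le\operatorname{Tr}[WE]\le\|W\|_\infty\|E\|_1$. The matrix $E$ is traceless and has at most $s$ negative eigenvalues. So $\|E\|_1\le\min\{2,\ 2\sqrt s\,\|E\|_2\}$, and
$$
\|E\|_2^2\le\min\big\{2\|W\|_\infty,\ 4s\|W\|_\infty^2\big\}.
$$
The projection is $1$-Lipschitz, so $\|\hat\rho^K_+-\rho\|_2\le\|E\|_2+\|b\|_2$. ∎

*Proof of Theorem 4.3.* The upper bound is Theorem 4.2 with the stated $k$. Proposition 3.9 gives the lower bound $\min\{1,q/N\}$. This suffices for $q<q_0$, since $N\le q/\delta^2$. For $q\ge q_0$, we use the pure prior and the notation of Section B.3.

Let $m\le q$ be a power of two. Split the eigenvalues into $\lceil q/m\rceil$ blocks of $m$ consecutive indices, the last possibly incomplete. Halve each block repeatedly to obtain a binary tree, and discard empty nodes. A node $J$ at depth $d$ with two children has $m_J\ge2$ and $m_J\asymp m2^{-d}$. It spans a spectral interval of length at most $2m2^{-d}/q$.

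Define $\theta_J$ by (3) for the partition of $J$ into its two children. By (2) and the inverse moments of the Gamma distribution, $\|\theta_J\|_{L^3}\lesssim\zeta/\sqrt{m_J}$. Call $J$ *tame* if it has fewer than two children, or if
$$
\theta_J\le\frac{\zeta\,2^{0.45d}}{\sqrt{m2^{-d}}}.
$$
By Markov's inequality, this fails with probability $\lesssim2^{-1.35d}$.

Call a node *clean* if it and all its descendants are tame. A node at depth $d$ fails to be clean with probability
$$
\lesssim\sum_{d'\ge d}2^{d'-d}\,2^{-1.35d'}\lesssim2^{-1.35d}.
$$

Balance all clean nodes, working upward from the leaves. Balancing a node preserves its norm, so (3) remains valid at each step. By (T4), the total cost is at most
$$
\sum_{d\ge0}\frac{2m2^{-d}}q\cdot\frac{\zeta\,2^{0.45d}}{\sqrt{m2^{-d}}}\le\frac{C\zeta\sqrt m}q .
$$
Choose the largest power of two $m\le q$ for which this is at most $\delta$. If there is none, take $m=1$, which requires no rotation. In either case $\lceil q/m\rceil\lesssim1+\zeta^2/(\delta^2q)$.

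The maximal clean nodes form a partition $\mathcal J$ to which (4) applies. A non-root node belongs to $\mathcal J$ only if its parent is not clean. By (2) and Hölder's inequality, each block contributes
$$
\lesssim\frac{\zeta^2}q\sum_{d\ge0}2^d\big(2^{-1.35d}\big)^{0.8}\lesssim\frac{\zeta^2}q .
$$
Hence every ladder satisfies
$$
\mathbb E\,\mathrm{KL}(P_O\|Q_O)\lesssim\frac{\zeta^2}q+\frac{\zeta^4}{\delta^2q^2}.
$$
Take $\zeta^2=c\min\{1,\delta\sqrt{q^3/N}\}$. Since $N\le q/\delta^2$, the expected divergence is at most $q/(4N)$ for small $c$. Lemma 3.5(a) completes the proof. ∎

### B.8 Adaptive Tomography

*Proof of Theorem 5.1.*

**Lower bound.** The risk is nondecreasing in $\delta$, so we may assume $\delta\le q^{-1/3}$. Use half of the error budget to round each setting down to multiples of $\delta/2$. The rounded settings have at most $k=\min\{q,\lfloor2/\delta\rfloor+1\}$ distinct eigenvalues. We have $k\ge q^{1/3}\ge\log N$ and $q/k\asymp1+\delta q$. Now apply Proposition 3.9 with the remaining budget $\delta/2$.

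**Upper bound.** Let $k=\min\{q-1,\lfloor c_2/\delta\rfloor\}$, where $c_2$ is a small constant. We may assume that the claimed rate is below a sufficiently small constant. Then $k\ge1$, and
$$
\varepsilon^2:=\frac qk\Big(\frac qN+\delta^2\Big)
$$
is small and of the claimed order. Write $\rho=\psi\psi^*$, and use the metric $d(\phi,\psi)=\|\phi\phi^*-\psi\psi^*\|_\infty$, which is the sine of the angle.

We use majority selection. Suppose an estimate is within $t$ of its target with probability at least $0.9$. Among $M$ independent repetitions, choose one that is within $2t$ of more than half of them, if there is one, and otherwise choose any. The result is within $3t$ of the target except with probability $e^{-cM}$.

*One round.* Suppose we know a unit vector $\phi$ with $d(\phi,\psi)\le\zeta$, where $C_2\delta\sqrt{q/k}\le\zeta\le1/10$. Choose the phase of $\psi$ so that $\psi=a\phi+x$, with $a>0$, $x\perp\phi$ and $|x|\le\zeta$.

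Put $t=\zeta/\sqrt q$. Choose unit vectors $v_1,\dots,v_k\in\phi^\perp$ with Gram matrix $(I-t^2\mathbf 1\mathbf 1^\top)/(1-t^2)$, and rotate them by a fresh Haar unitary of $\phi^\perp$ for each shot. The vectors
$$
w_\ell=t\phi+\sqrt{1-t^2}\,v_\ell
$$
are orthonormal, and we measure the associated comb. The ideal click probabilities satisfy
$$
p_\ell=\big|ta+\sqrt{1-t^2}\,v_\ell^*x\big|^2,\qquad\mathbb Ep\le3k\zeta^2/q .
$$

For a unit vector $u\in\phi^\perp$, assign the score $\operatorname{sgn}\operatorname{Re}(u^*v_\ell)$ to a click at $w_\ell$, and the score $0$ to a shot without a click. The terms of $p_\ell$ that are even in $v_\ell$ do not contribute to the ideal mean score. That mean is therefore $\beta\operatorname{Re}(u^*ax)$, with the known constant
$$
\beta=2kt\sqrt{1-t^2}\ \mathbb E|\operatorname{Re}(u^*v_1)|\asymp k\zeta/q .
$$

By Lemma 3.3, miscalibration changes each mean score by
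$$
\lesssim\delta k^2\zeta^2/q+\delta\zeta\sqrt{k/q}+\delta^2\lesssim\beta\big(\delta k\zeta+\delta\sqrt{q/k}\big).
$$
The actual click probability is $\lesssim k\zeta^2/q$. With $n$ shots, (T3) applied to half-spaces bounds the $L^2$ norm of the sampling error, uniformly in $u$, by $C\zeta\sqrt{k/n}$.

Choose $\hat y\in\phi^\perp$ with $|\hat y|\le\zeta$ to minimize the largest difference, over $u$, between the empirical mean score and $\beta\operatorname{Re}(u^*\hat y)$. Then
$$
\big\|\,|\hat y-ax|\,\big\|_{L^2}\lesssim\delta k\zeta+\delta\sqrt{q/k}+\frac q{\sqrt{kn}} .
$$
For small $c_2$, large $C_2$ and $n=\lceil Cq^2/(k\zeta^2)\rceil$, we get $|\hat y-ax|\le\zeta/12$ with probability at least $0.9$. Majority selection among $M$ repetitions gives error at most $\zeta/4$, except with probability $e^{-cM}$.

Let $\phi'$ be the normalization of $\phi+\hat y$. On success,
$$
d(\phi',\psi)\le|\hat y-x/a|\le\zeta/4+\zeta^3/a\le\zeta/2 .
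$$
Whether or not the round succeeds, $d(\phi',\phi)\le\zeta$.

*Iteration.* Put $\zeta_i=2^{-i}/10$, and choose $T\ge1$ so that $\zeta_T$ is a large constant multiple of $\varepsilon$, up to a factor of two.

Theorem 3.4, with $s=1$ and $Cq^2/k$ shots, gives an estimate within $1/30$ of $\psi$ with probability at least $0.9$. Majority selection among $CT$ repetitions gives $d(\phi_0,\psi)\le\zeta_0$, except with probability $8^{-T}$.

For $i=0,\dots,T-1$, run one round with $\zeta=\zeta_i$ and $M=\lceil C(T-i)\rceil$. If the earlier stages have succeeded, round $i$ fails with probability at most $8^{-(T-i)}$. If the first failure occurs in round $i$, the final error is at most $3\zeta_i$. The risk is therefore
$$
\lesssim\zeta_T^2\sum_{i=0}^T4^{T-i}\,8^{-(T-i)}\lesssim\varepsilon^2 .
$$
The number of shots is
$$
\lesssim\frac{q^2}k\sum_{i=0}^{T-1}(T-i)\,4^i\lesssim\frac{q^2}{k\zeta_T^2},
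$$
which is at most $N$ by the choice of $T$. ∎
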